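# The Flat End of the Pareto Front in Bicriterial Heat Control with Separated Heaters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider terminal tracking and control energy as competing objectives for the heat equation with constant control bounds, and ask how flat the Pareto front can be at the point of best tracking. This determines how much of the front is lost by a termination rule of the reference point method. If the heaters have disjoint supports that do not cover the domain, and no switching function vanishes identically, then the logarithm of the excess tracking cost is integrable along the front. No measure or source condition is needed. If one heater is locally the indicator function of a half-space, every monotone profile with an integrable logarithm lies above some front near its end, so the result is sharp. If the switching functions have finitely many zeros and at least one sign change, the order of contact is exactly two or four.

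*Keywords:* Multiobjective optimal control, reference point method, bang-bang control, Tikhonov regularization, logarithmic integral.

## 1. INTRODUCTION

Heating a building involves a compromise between comfort and energy consumption, and the efficient compromises form the *Pareto front*; see Ehrgott (2005). Where the front is flat, a small loss of comfort buys a large saving of energy.

Banholzer et al. (2016) compute such a front by the reference point method and proper orthogonal decomposition (POD). Their error estimator divides by a coercivity constant $\kappa_z$, and they terminate when $\kappa_z$ falls below a tolerance. This removes the flat end of the front. We ask how large the removed piece can be.

Let $f(\eta)$ be the least increase of the tracking cost that saves the energy $\eta$. Let $E(\alpha)$ be the energy saved at the point where the front has slope $\alpha$, which is essentially the length of the removed piece. We assume constant bounds, nontrivial switching functions and separated heaters; see (A1) and (A2) below. Our main result is
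$$\int_0\log f(\eta)\,d\eta>-\infty,\qquad \int_0^1E(\alpha)\,\frac{d\alpha}{\alpha}<\infty .$$
If one heater has a flat edge, as in (A3), nothing better holds for all targets. For instance, there is a target with $E(\alpha)\ge|\log\alpha|^{-1.01}$ for all small $\alpha$, but none with $E(\alpha)\ge(|\log\alpha|\log|\log\alpha|)^{-1}$.

The closest earlier results concern Tikhonov regularization of bang-bang problems. If the set where the switching function has modulus at most $\varepsilon$ has measure $O(\varepsilon^\nu)$, the $L^1$ error is $O(\alpha^\nu)$; see Theorem 11 in von Daniels (2018), which builds on Wachsmuth and Wachsmuth (2011). For terminal tracking this condition can fail for every $\nu>0$. Tröltzsch and Wachsmuth (2018) obtain rates for individual switching points in one dimension, and Christof (2025) shows that infinitely many switches can occur in one-dimensional boundary control. Our main result gives a sharp global error bound with no restriction on the number or multiplicity of the zeros. We are not aware of an earlier one.

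Section 2 states the problem, and Section 3 relates it to the termination rule. The logarithmic integral is bounded in Section 4, and sharpness is proved in Section 5. Section 6 treats finitely many zeros, and Section 7 concludes.

*Notation:* The constants $c,C>0$ depend only on the data, including the target. We write $\langle\cdot,\cdot\rangle$ for the inner product of $H=L^2(\Omega)$, extended bilinearly to complex functions, and $\|\cdot\|_1$ for the $L^1$ norm in time. Controls are extended by zero, and $\hat v(\lambda)=\int_0^\infty v(s)e^{-\lambda s}ds$.

## 2. PROBLEM FORMULATION

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, $y_\circ\in H$, and $\chi_1,\dots,\chi_m\in L^\infty(\Omega)\setminus\{0\}$. We parametrize controls by the remaining time $s=T-t$:
$$y_t-\Delta y=\sum_{i=1}^m u_i(T-t)\chi_i\ \text{ in }(0,T)\times\Omega,\qquad \partial_ny=0,\qquad y(0)=y_\circ .$$
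With the Neumann Laplacian $A=-\Delta\ge0$ we have $y(T;u)=e^{-TA}y_\circ+Su$, where
$$Su=\sum_i\int_0^Tu_i(s)e^{-sA}\chi_i\,ds=\sum_i\hat u_i(A)\chi_i .$$
For $s>0$ and $w\in H$ the function $e^{-sA}w$ is real analytic in $\Omega$. If the supports of $w_1,w_2$ have distance $\delta$, the Davies–Gaffney inequality (Davies (1992)) states that
$$|\langle w_1,e^{-sA}w_2\rangle|\le e^{-\delta^2/(4s)}\|w_1\|\,\|w_2\|. \tag{1}$$

### 2.2 The bicriterial problem

For constants $a_i<b_i$ let $\mathcal U_{\rm ad}=\{u\in L^2(0,T)^m: a_i\le u_i\le b_i\}$. Given $y_\Omega\in H$, the objectives are
$$J_1(u)=\tfrac12\|y(T;u)-y_\Omega\|^2,\qquad J_2(u)=\tfrac12\|u\|_{L^2}^2 .$$
Let $u^0$ minimize $J_1$ over $\mathcal U_{\rm ad}$. The residual $r=y(T;u^0)-y_\Omega$ is independent of this choice. The *switching functions*
$$\varphi_i(s)=\langle\chi_i,e^{-sA}r\rangle$$
are the components of $\nabla J_1(u^0)$. They are bounded and holomorphic for $\operatorname{Re}s>0$, and continuous at $0$. We use two hypotheses.

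**(A1)** No $\varphi_i$ vanishes identically.

**(A2)** The closed supports of the $\chi_i$ are pairwise disjoint and do not cover $\Omega$.

For $m=1$, (A1) only says that $u^0$ is not an unconstrained minimizer of $J_1$.

Under (A1) the minimizer is unique, with
$$u_i^0=a_i\ \text{ where }\varphi_i>0,\qquad u_i^0=b_i\ \text{ where }\varphi_i<0. \tag{2}$$
Hence, for $u\in\mathcal U_{\rm ad}$ and $v=u-u^0$,
$$v_i\varphi_i\ge0,\qquad J_1(u)-J_1(u^0)=\sum_i\int_0^T|\varphi_i||v_i|\,ds+\tfrac12\|Sv\|^2. \tag{3}$$
Conversely, every $r\in H$ with nontrivial switching functions is the residual of a target: define $u^0$ by (2) and put $y_\Omega=y(T;u^0)-r$.

**Definition 1.** For $0\le\eta\le\eta_*:=J_2(u^0)-\min_{\mathcal U_{\rm ad}}J_2$ and $\varepsilon\ge0$ let
$$f(\eta)=\min\{J_1(u)-J_1(u^0): u\in\mathcal U_{\rm ad},\ J_2(u)\le J_2(u^0)-\eta\},$$
$$\rho(\varepsilon)=\sup\{\|u-u^0\|_1: u\in\mathcal U_{\rm ad},\ J_1(u)\le J_1(u^0)+\varepsilon\}.$$

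Under (A1), $f$ is convex and vanishes only at $0$. The Pareto front consists of the points $(J_1(u^0)+f(\eta),\,J_2(u^0)-\eta)$.

## 3. THE TERMINATION RULE

The reference point method minimizes $|J(u)-z|^2$ over $\mathcal U_{\rm ad}$, where $J=(J_1,J_2)$. We study it without discretization or model reduction.

Let $u^\alpha$ be the minimizer of $J_1+\alpha J_2$ for $\alpha>0$. The set $J(\mathcal U_{\rm ad})$ has a supporting line with normal $(1,\alpha)$ at $J(u^\alpha)$. So $u^\alpha$ solves the reference point problem for
$$z=J(u^\alpha)-h\,(1,\alpha)/\sqrt{1+\alpha^2},\qquad h>0 .$$
The constant monitored by Banholzer et al. (2016) is then
$$\kappa_z=J_2(u^\alpha)-z_2=h\alpha/\sqrt{1+\alpha^2}.$$
For reference points at distance $h$ from the front, the rule $\kappa_z<\varepsilon_\kappa$, with $\varepsilon_\kappa<h$, discards the weights below $\alpha=\varepsilon_\kappa(h^2-\varepsilon_\kappa^2)^{-1/2}$. Put
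$$E(\alpha)=J_2(u^0)-J_2(u^\alpha).$$
The discarded arc is the graph of $f$ over $[0,E(\alpha)]$. Its slope is at most $\alpha$, so its length lies between $E(\alpha)$ and $\sqrt{1+\alpha^2}\,E(\alpha)$.

**Lemma 2.** Let (A1) hold. Then

(i) $\eta\le C\rho(f(\eta))$;

(ii) $cE(\alpha)\le\|u^\alpha-u^0\|_1\le\rho(\alpha E(\alpha))\le\rho(C\alpha)$;

(iii) $E(\alpha)\ge\eta-f(\eta)/\alpha$ for all $\eta\in[0,\eta_*]$.

*Proof.* On $\mathcal U_{\rm ad}$ the functional $J_2$ is bounded and Lipschitz continuous for $\|\cdot\|_1$. This gives (i) and the outer inequalities in (ii). Comparing $u^\alpha$ with $u^0$ gives $J_1(u^\alpha)-J_1(u^0)\le\alpha E(\alpha)$, which completes (ii). Comparing $u^\alpha$ with a control that attains $f(\eta)$ gives (iii). □

## 4. THE LOGARITHMIC INTEGRAL

We estimate $\rho$ componentwise and write the argument for the first component. The facts on bounded holomorphic functions used below are in Garnett (1981), and those on harmonic measure and capacity are in Ransford (1995).

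For $j\ge1$ let $\sigma_j=2^{-j}T$, $I_j=[\sigma_j,2\sigma_j]$, and
$$\mu_j(L)=\sup\{\|u_1-u_1^0\|_{L^1(I_j)}: u\in\mathcal U_{\rm ad},\ J_1(u)\le J_1(u^0)+e^{-L}\}.$$
This is nonincreasing in $L$, and $\mu_j\le C\sigma_j$.

Let $D=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[1/8,4])\le1/16\}$. Define $n_j$ as $j$ plus the number of zeros of $\varphi_1$ in $\sigma_jD$, counted with multiplicity. Under (A1) the zeros satisfy the Blaschke condition $\sum\operatorname{Re}\zeta/(1+|\zeta|^2)<\infty$. Each zero lies in boundedly many of the sets $\sigma_jD$, on which $\operatorname{Re}\zeta\ge\sigma_j/16$. Therefore
$$\sum_jn_j\sigma_j<\infty. \tag{4}$$

**Lemma 3.** Let $|v|\le C$, $K\ge0$, and let $P$ be a monic polynomial of degree at most $n_j$. If $\int_{I_j}|v(s)P(s/\sigma_j)|\,ds\le C\sigma_je^{-2K}$, then $\|v\|_{L^1(I_j)}\le C\sigma_je^{-K/n_j}$.

*Proof.* The set where $|P|\ge e^{-K}$ contributes at most $C\sigma_je^{-K}$. For the rest use Pólya's inequality: $|\{x\in\mathbb R:|P(x)|<t\}|\le4t^{1/n}$ for monic $P$ of degree $n\ge1$. □

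### 4.1 Intervals away from the final time

**Lemma 4.** Let (A1) hold. There is $C_0$ such that $\mu_j(L)\le C\sigma_je^{-L/(4n_j)}$ whenever $L\sigma_j\ge C_0$.

*Proof.* Write $\sigma=\sigma_j$. Let $P$ be monic with the zeros $\zeta/\sigma$, where $\zeta$ runs through the zeros of $\varphi_1$ in $\sigma D$. We claim that
$$|\varphi_1(s)|\ge e^{-C_1/\sigma}|P(s/\sigma)|,\qquad s\in I_j .$$
Factor $\varphi_1$ into its Blaschke product and a bounded function without zeros. By Harnack's inequality, the latter has modulus at least $e^{-C/s}$ on $(0,T]$. A zero $\zeta\notin\sigma D$ satisfies $|s-\zeta|\ge c\sigma(1+|\zeta|)$, so
$$\log\Big|\frac{s+\bar\zeta}{s-\zeta}\Big|\le\frac{2s\operatorname{Re}\zeta}{|s-\zeta|^2}\le\frac C\sigma\,\frac{\operatorname{Re}\zeta}{1+|\zeta|^2}.$$
These terms sum to at most $C/\sigma$. The other zeros satisfy $|s+\bar\zeta|\le7\sigma$, and $7^{n_j}\le e^{C/\sigma}$ by (4). This proves the claim.

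If $L\sigma\ge2C_1+2$, then (3) yields $\int_{I_j}|v_1P(s/\sigma)|\,ds\le e^{C_1/\sigma-L}\le\sigma e^{-L/2}$. Now apply Lemma 3. □

**Remark 5.** Use $\mu_j\le C\sigma_j$ for $L\sigma_j<C_0$, and $e^{-L/(4n_j)}\le4n_j/L$ otherwise. By (4), hypothesis (A1) alone gives $\rho(\varepsilon)\le C/|\log\varepsilon|$ for $\varepsilon<1$. This bound is not integrable against $d\varepsilon/\varepsilon$, and the linear term in (3) cannot give more. Indeed, if $r$ vanishes near $\operatorname{supp}\chi_1$, then by (1) we have $|\varphi_1|\le\varepsilon$ on an interval of length $c/|\log\varepsilon|$. We must use the term $\|Sv\|^2$. ◇

### 4.2 Intervals near the final time

Smallness of $Sv$ constrains the functions $\hat v_i$ only at eigenvalues, and only through the unknown Fourier coefficients of the $\chi_i$. We transfer it to a complex disc by means of a resolvent. The identity (6) below is a form of the Carleman transform argument for mean-periodic functions; see Kahane (1959).

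Assume (A1) and (A2). Choose a ball $O\subset\Omega$ at positive distance from $\operatorname{supp}\chi_1$, and set
$$w=1_Oe^{-A}\chi_1,\qquad\psi(s)=\langle\chi_1,e^{-sA}w\rangle,\qquad G(\lambda)=\langle\chi_1,(A-\lambda)^{-1}w\rangle .$$
By spatial analyticity, $\psi(1)=\|w\|^2>0$. Since $G(-\lambda)=\hat\psi(\lambda)$ for $\lambda>0$, we have $G\not\equiv0$. By (1) there is $\gamma>0$ with
$$|\psi(s)|\le Ce^{-\gamma/s},\qquad|\langle\chi_i,e^{-sA}\chi_l\rangle|\le Ce^{-\gamma/s}\quad(i\ne l). \tag{5}$$

For real $x$ and $\operatorname{Im}\zeta\ge1$ we have $|x^2-\zeta^2|\ge1$, so $\|(A-\zeta^2)^{-1}\|\le1$. Thus $G(\zeta^2)$ is bounded and holomorphic on this half-plane. Consequently
$$W(k)=\log^+\frac1{|G((k+\mathrm i)^2)|}\qquad\text{satisfies}\qquad\int_{\mathbb R}\frac{W(k)}{1+k^2}\,dk<\infty .$$

For positive integers $j,M$ put $\Lambda=M/\sigma_j$ and
$$\mathcal K=\{k\in[2\sqrt\Lambda,3\sqrt\Lambda]:W(k)\le M\}.$$
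Call $(j,M)$ *good* if $\Lambda\ge1$ and $|\mathcal K|\ge\sqrt\Lambda/2$, and *bad* otherwise.

**Lemma 6.** The sum of $\sigma_j$ over all bad pairs $(j,M)$ is finite.

*Proof.* Only finitely many pairs have $\Lambda<1$. For $p\ge0$ let $W_p=\int_{2^{p+1}}^{2^{p+3}}W(k)k^{-2}dk$, so that $\sum W_p<\infty$. A bad pair with $4^p\le\Lambda<4^{p+1}$ satisfies $M\sqrt\Lambda/2\le4^{p+3}W_p$, and hence $M\le C2^pW_p$.

For given $p$ and $M$ there are at most two such $j$, and $\sigma_j\le M4^{-p}$. These pairs therefore contribute at most
$$\sum_p\ \sum_{M\le C2^pW_p}2M4^{-p}\le C\sum_pW_p^2<\infty.\qquad\square$$

**Lemma 7.** There are an absolute integer $R\ge4$ and a constant $c_0>0$ with the following property. Let $(j,M)$ be good with $M\sigma_j\le c_0$, and let $u=u^0+v\in\mathcal U_{\rm ad}$ satisfy $J_1(u)\le J_1(u^0)+e^{-3RM}$. Put
$$V_i(\lambda)=\int_0^{R\sigma_j}v_i(s)e^{-\lambda s}ds .$$
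Then $|V_1(\lambda)|\le Ce^{-7M}$ for $|\lambda-\Lambda|\le\Lambda/2$.

*Proof.* Write $\sigma=\sigma_j$ and $N=RM$, so that $R\sigma=N/\Lambda$. The value of $R$ is fixed in Step 4. We take $c_0=\gamma/(4R^2\log64)$, which ensures $e^{-\gamma/(4R\sigma)}\le64^{-N}$.

*Step 1: removing the times $s>R\sigma$.* Let $Q(\lambda)=(1-e^{-\lambda/\Lambda})^N$. For $\lambda\ge0$ we have $0\le Q\le1$ and
$$|Q(\lambda)(\hat v_i-V_i)(\lambda)|\le C\big((1-e^{-\lambda/\Lambda})e^{-\lambda/\Lambda}\big)^N\le C4^{-N}.$$
By (3), $\|Sv\|\le\sqrt2e^{-3N/2}\le C4^{-N}$. Applying $Q(A)$ to $Sv$ gives
$$\Big\|\sum_i(QV_i)(A)\chi_i\Big\|\le C4^{-N}.$$

*Step 2: separating the heaters.* By the binomial formula, $QV_i$ is the Laplace transform of a real function $\tilde v_i$ supported in $[0,2R\sigma]$, with $\|\tilde v_i\|_1\le C2^N$. By (5), the inner product of two different terms in the last sum has modulus at most $C4^Ne^{-\gamma/(4R\sigma)}\le C16^{-N}$. Expanding the square, we obtain
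$$\|(QV_1)(A)\chi_1\|\le C4^{-N}.$$

*Step 3: leaving the spectrum.* For $\lambda\notin[0,\infty)$,
$$(e^{-\lambda s}-e^{-sA})(A-\lambda)^{-1}=\int_0^se^{-\lambda(s-t)}e^{-tA}dt .$$
Apply this to $w$, pair with $\chi_1$, and integrate against $\tilde v_1$:
$$(QV_1G)(\lambda)=\langle(QV_1)(A)\chi_1,(A-\lambda)^{-1}w\rangle+\int\tilde v_1(s)\int_0^se^{-\lambda(s-t)}\psi(t)\,dt\,ds. \tag{6}$$
Take $\lambda=(k+\mathrm i)^2$ with $k\in\mathcal K$, so that $\operatorname{Re}\lambda\ge3\Lambda$. By Step 2 and (5), the right side of (6) is bounded by $C4^{-N}$. Moreover $|Q(\lambda)|\ge(1-e^{-3})^N\ge0.95^N$ and $|G(\lambda)|\ge e^{-N/4}$. Since $e^{1/4}/3.8<e^{-1}$, it follows that $|V_1(\lambda)|\le Ce^{-N}$.

*Step 4: propagation.* The function $V_1(\Lambda\zeta^2)$ is holomorphic and bounded by $C$ in the sector $|\arg\zeta|<\pi/4$. It is bounded by $Ce^{-N}$ on the compact set $(\mathcal K+\mathrm i)/\sqrt\Lambda$.

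This set lies on a horizontal line in the fixed rectangle $[2,3]+\mathrm i[0,1]$ and has length at least $1/2$, hence capacity at least $1/8$. Its harmonic measure in the sector is therefore at least an absolute constant $\vartheta\in(0,1)$ on the compact set where $|\zeta^2-1|\le1/2$. The two-constants theorem gives $|V_1(\lambda)|\le Ce^{-\vartheta N}$ for $|\lambda-\Lambda|\le\Lambda/2$. As $\vartheta$ does not depend on $R$, we may take $R=\lceil7/\vartheta\rceil$. □

**Lemma 8.** If $(j,M)$ is good and $M\sigma_j\le c_0$, then $\mu_j(3RM)\le C\sigma_je^{-M/(4n_j)}$.

*Proof.* Write $\sigma=\sigma_j$, $n=n_j$ and $x=s/\sigma$. Since $\mu_j\le C\sigma$, we may assume $M\ge C_2n$ for a large fixed $C_2\ge1$. Let $v$ be as in Lemma 7.

Let $P$ be monic with a simple zero at each sign change of $\varphi_1(\sigma x)$ in $(1/8,4)$, and no other zeros. Then $\deg P\le n$, and by (3) the product $v_1(s)P(x)$ has constant sign for $1/8<x<4$. Consider
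$$\mathcal I=\int_0^{R\sigma}v_1(s)P(x)\,(xe^{1-x})^M\,ds .$$
For $l\le2M$, Cauchy's estimate and Lemma 7 give
$$\Big|\int_0^{R\sigma}v_1(s)x^le^{-Mx}ds\Big|=\sigma^{-l}|V_1^{(l)}(\Lambda)|\le C\,l!\,(2/M)^le^{-7M}\le C16^Me^{-7M}.$$
The moduli of the coefficients of $P$ sum to at most $5^M$. Thus $|\mathcal I|\le C(80e^{-6})^M\le C3^{-M}$.

We have $xe^{1-x}\le1/3$ outside $(1/8,4)$ and $xe^{1-x}\ge2/3$ on $[1,2]$. Also $|P|\le R^n$ on $[0,R]$. The constant sign now implies
$$(2/3)^M\int_{I_j}|v_1P|\,ds\le|\mathcal I|+CR^n3^{-M}.$$
Since $n\ge j$, we have $\sigma\ge T2^{-n}$. For large $C_2$ we conclude that
$$\int_{I_j}|v_1P|\,ds\le C\sigma(2R)^n2^{-M}\le C\sigma e^{-M/2},$$
and Lemma 3 applies. □

### 4.3 The main estimate

**Theorem 9.** Let (A1) and (A2) hold. Then
$$\int_0^1\rho(\varepsilon)\frac{d\varepsilon}\varepsilon<\infty,\qquad\int_0^{\eta_*}\log f(\eta)\,d\eta>-\infty,\qquad\int_0^1\big(E(\alpha)+\|u^\alpha-u^0\|_1\big)\frac{d\alpha}\alpha<\infty .$$
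In particular, $E(\alpha)$ and $\|u^\alpha-u^0\|_1$ are $o(1/|\log\alpha|)$ as $\alpha\to0$.

*Proof.* Let $\Gamma\ge\max\{3R,C_0/c_0\}$. For every good pair,
$$\mu_j(\Gamma M)\le C\sigma_je^{-M/(4n_j)}.$$
This follows from Lemma 8 if $M\sigma_j\le c_0$, and from Lemma 4 otherwise. By (4) and Lemma 6,
$$\sum_{j,M}\mu_j(\Gamma M)\le C\sum_jn_j\sigma_j+C\sum_{(j,M)\text{ bad}}\sigma_j<\infty .$$
Choose one $\Gamma$ for all $m$ components. Then $\sum_M\rho(e^{-\Gamma M})<\infty$. As $\rho$ is monotone, this proves the first assertion, and also $\rho(\varepsilon)=o(1/|\log\varepsilon|)$.

By Lemma 2(i), $|\{f<\varepsilon\}|\le C\rho(\varepsilon)$. Hence
$$\int_0^{\eta_*}\log^+\frac1f\,d\eta=\int_0^1|\{f<\varepsilon\}|\frac{d\varepsilon}\varepsilon<\infty .$$
The remaining assertions follow from Lemma 2(ii). □

## 5. SHARPNESS

The next hypothesis holds, for example, if $\chi_1$ is the indicator function of a box with a face inside $\Omega$.

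**(A3)** After a rigid motion, $\chi_1=1_{\{x_1>0\}}$ on a ball in $\Omega$ centered at $0$.

**Theorem 10.** Fix all data except $y_\Omega$, and let (A2) and (A3) hold.

(i) Let $g:(0,\infty)\to(0,1]$ be nondecreasing with $\int_0^1\log g\,d\eta>-\infty$. Then some target satisfies (A1), $\eta_*>0$, and $f(\eta)\le g(\eta)$ for all small $\eta>0$.

(ii) Let $\omega\ge0$ be continuous and strictly increasing on $[0,1]$ with $\int_0^1\omega(\alpha)\,d\alpha/\alpha<\infty$. Then some target satisfies (A1) and $E(\alpha)\ge\omega(\alpha)$ for all small $\alpha>0$.

*Proof.* (i) Put $\bar a=(a_1+b_1)/2$, $\beta=(b_1-a_1)/2$, $c_1=\beta^2/8$, and
$$L_j=-\log g(c_1\sigma_{j+1}),\qquad N_j=4\lceil L_j\rceil+4 .$$
By the assumptions on $g$, $\sum N_j\sigma_j<\infty$. We make $u_1^0$ close to a square wave with $N_j$ equal arcs on $I_j$, and then damp this wave.

*Step 1: prescribing the zeros.* Let
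$$Z=\{\sigma_j(1+k/N_j):j\ge1,\ 0\le k<N_j\},\qquad B(s)=\prod_{\tau\in Z}\frac{s-\tau}{s+\tau}.$$
Since $\sum_Z\tau<\infty$, the product converges for $\operatorname{Re}s>0$, and $|B|\le1$ there. We claim that
$$|B(s)|\ge\operatorname{dist}(s,Z)^3e^{-o(1/s)}\qquad(s\downarrow0). \tag{7}$$
Let $s\in I_j$ and $|l-j|\le1$. Order the $N_l$ zeros of block $l$ by their distance from $s$. The $(k+1)$-st has distance at least $k\sigma_l/(2N_l)$, and $s+\tau\le6\sigma_l$ for all of them. Using $N!\ge(N/e)^N$, the block contributes at least $\sigma_l^{-1}\operatorname{dist}(s,Z)(12e)^{-N_l}$. Here $N_l=o(1/s)$.

Every other zero has $t=\min\{s/\tau,\tau/s\}\le1/2$ and contributes $(1-t)/(1+t)\ge e^{-3t}$. By dominated convergence, $s\sum t\le\sum_Z\min\{s^2/\tau,\tau\}\to0$. This proves (7).

*Step 2: constructing the residual.* For $\operatorname{Re}p>0$ the function $F(p)=B(1/(4p))e^{-\sqrt p}$ is holomorphic, with $|F(p)|\le e^{-\sqrt{|p|/2}}$. By the Paley–Wiener theorem, $F=\hat\Phi$ for a bounded real $\Phi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$.

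Let $O_\delta$ denote the ball of radius $\delta$ about $0$. Choose $\delta$ so that the closure of $O_{3\delta}$ lies in the ball of (A3) and misses the other supports. Let $\zeta_1(x_1)$ and $\zeta_2(x_2,\dots,x_d)$ be smooth and supported within distance $\delta/2$ of $0$, with $\zeta_1=1$ near $0$ and $\int\zeta_2=1$. Set
$$X(x_1)=2x_1\Phi(x_1^2)\zeta_1(x_1)1_{\{x_1>0\}},\qquad r_0=-X'\zeta_2\in C_c^\infty(O_\delta),\qquad r=r_0+\sum_{i\ge2}\chi_i .$$
Then $\varphi_i(0)=\|\chi_i\|^2>0$ for $i\ge2$.

Let $Y(s)$ solve the heat equation in $\mathbb R^d$ with $Y(0)=r_0$, and let $\zeta_3\in C_c^\infty(O_{3\delta})$ equal $1$ on $O_{2\delta}$. Then $\zeta_3Y$ solves the Neumann problem in $\Omega$ with a source of size $O(e^{-\gamma/s})$, for some $\gamma>0$. We use Duhamel's formula, (1) and the Gaussian decay of $Y$, decreasing $\gamma$ as necessary. As $s\downarrow0$,
$$\begin{aligned}\varphi_1(s)&=\int_{x_1>0}Y(s)\,dx+O(e^{-\gamma/s})\\&=(4\pi s)^{-1/2}\int_0^\infty X(x_1)e^{-x_1^2/(4s)}dx_1+O(e^{-\gamma/s})\\&=(4\pi s)^{-1/2}e^{-1/(2\sqrt s)}B(s)+O(e^{-\gamma/s}).\end{aligned}$$
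The last line follows by substituting $\xi=x_1^2$.

By (7), for large $j$, the functions $\varphi_1$ and $B$ have the same sign at every $s\in I_j$ with $\operatorname{dist}(s,Z)\ge e^{-\gamma/(8\sigma_j)}$. The rest of $I_j$ has measure at most $\varepsilon_j:=e^{-\gamma/(9\sigma_j)}$. In particular (A1) holds, and we take the target with residual $r$ from Section 2.2.

*Step 3: damping the oscillation.* Fix a large $j$, and write $N=N_j$ and $\ell=\sigma_j/N$. Define
$$\Theta(x)=\sum_{k=0}^{N-1}\theta_kx^k=(1+x+\dots+x^{N/2-1})\Big(\frac{1+x}2\Big)^{N/2}.$$
Then $0\le\theta_k\le1$, $\Theta(1)=N/2$, $\Theta(-1)=0$, and $|\Theta(-x)|\le2^{-N/2}$ on $[0,1]$.

Let $\theta=\theta_k$ on $[\sigma_j+k\ell,\sigma_j+(k+1)\ell)$, and $\theta=0$ elsewhere. Put $v_1=\theta(\bar a-u_1^0)=\beta\theta\operatorname{sign}\varphi_1$ and $v_i=0$ for $i\ge2$. The control $u=u^0+v$ is admissible.

The function $v^*=\beta\theta\operatorname{sign}B$ satisfies $\|v_1-v^*\|_1\le C\varepsilon_j$ and $\int v^*=0$. Also,
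$$|\hat v^*(\lambda)|\le\beta\ell\,|\Theta(-e^{-\lambda\ell})|\le\beta\sigma_j2^{-N/2}\qquad(\lambda\ge0).$$
Since $L_j=o(1/\sigma_j)$, for large $j$ we obtain
$$J_1(u)-J_1(u^0)\le C\|Sv\|\le C(\sigma_j2^{-N_j/2}+\varepsilon_j)\le e^{-L_j}.$$
By convexity of the square,
$$J_2(u^0)-J_2(u)\ge\tfrac12\int\theta\big((u_1^0)^2-\bar a^2\big)ds=\frac{\beta^2\sigma_j}4-\bar a\int v_1\,ds\ge c_1\sigma_j .$$
Hence $f(\eta)\le f(c_1\sigma_j)\le g(c_1\sigma_{j+1})\le g(\eta)$ for $c_1\sigma_{j+1}\le\eta\le c_1\sigma_j$.

(ii) Apply (i) with $g(\eta)=\frac\eta2\,\omega^{-1}(\eta/2)$ for small $\eta$, and $g=1$ otherwise. This is allowed because
$$\int_0^{\omega(1)}|\log\omega^{-1}(x)|\,dx=\int_0^1\omega(\alpha)\frac{d\alpha}\alpha .$$
Lemma 2(iii) with $\eta=2\omega(\alpha)$ gives $E(\alpha)\ge\omega(\alpha)$. □

By Lemma 2(ii), the bound on $\|u^\alpha-u^0\|_1$ in Theorem 9 is sharp as well.

**Remark 11.** In Theorem 9, (A1) cannot be replaced by uniqueness of $u^0$. Let $m=1$, $\Omega=(0,1)^2$ and $\chi_1=1_{(0,1/2)^2}$. If $Su=0$, then $\hat u$ vanishes at $\pi^2(k^2+l^2)$ for all odd $k,l$. These points include $2\pi^2p$ for all primes $p\equiv1\pmod4$, and so violate the Blaschke condition. Thus $S$ is injective.

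Let $u^0$ alternate between the bounds on $N_j$ equal arcs of $I_j$, for arbitrary even $N_j$, and put $y_\Omega=y(T;u^0)$. The damping in Step 3 gives $f(c_1\sigma_j)\le C2^{-N_j}$. The front can therefore be arbitrarily flat. ◇

## 6. FINITELY MANY ZEROS

The controls of Section 5 switch infinitely often. If the switching functions have finitely many zeros, the front is much more rigid, even when one of them vanishes to infinite order at $s=0$.

**Lemma 12.** Under (A2), the vectors $\chi_i$ and $A^le^{-sA}\chi_i$, with $1\le i\le m$, $l\ge0$ and $s>0$, are linearly independent.

*Proof.* Take a nontrivial finite relation, and let $s_0\ge0$ be the least time in it. Cancelling $e^{-s_0\lambda}$ in the eigenfunction expansion gives $\sum_ip_i(A)\chi_i=e^{-\tau A}w$. Here $\tau>0$, $w\in H$, and the polynomials $p_i$ are not all zero.

Since $C_c^\infty(\Omega)$ lies in the domain of every power of $A$, this is an identity of distributions in $\Omega$. Its left side vanishes on a nonempty open set and its right side is analytic, so both are zero. As the supports are disjoint, $p_i(-\Delta)\chi_i=0$ for every $i$. If $p_i\ne0$, elliptic regularity makes $\chi_i$ analytic. Then $\chi_i=0$ by (A2), a contradiction. □

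**Theorem 13.** Let (A1) and (A2) hold. Suppose that each $\varphi_i$ has finitely many zeros in $[0,T]$, and that at least one $\varphi_i$ changes sign in $(0,T)$. Put $q=2$ if all sign changes in $(0,T)$ are simple zeros, and $q=4$ otherwise. Then, for small $\eta$ and $\alpha$,
$$c\eta^q\le f(\eta)\le C\eta^q,\qquad c\alpha^{1/(q-1)}\le E(\alpha)\le C\alpha^{1/(q-1)}.$$
The bounds for $E(\alpha)$ also hold for $\|u^\alpha-u^0\|_1$.

*Proof.* We test with a function that has the sign pattern of $v$, as in the Markov moment problem; see Krein and Nudelman (1977). Let $\Sigma_i$ be the set of sign changes of $\varphi_i$ in $(0,T)$, and $d_i(s)=\min\{1,\operatorname{dist}(s,\Sigma_i)\}$.

By Lemma 12 we can choose $w\in H$ such that $\psi_i(s)=\langle\chi_i,e^{-sA}w\rangle$ has a simple zero at each point of $\Sigma_i$ and is nonzero at the other zeros of $\varphi_i$. We choose the signs so that $\psi_i\varphi_i\ge0$ near all these zeros in $[0,T]$. After adding a large multiple of $r$ to $w$, we have $\psi_i\varphi_i\ge0$ and $|\psi_i|\ge cd_i$ throughout $[0,T]$.

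If $J_1(u)-J_1(u^0)\le\varepsilon\le1$, then (3) gives
$$\sum_i\int d_i|v_i|\,ds\le C\langle w,Sv\rangle\le C\varepsilon^{1/2}.$$
Splitting at $d_i=\delta$ yields $\|v\|_1\le C(\delta+\varepsilon^{1/2}/\delta)$, so $\rho(\varepsilon)\le C\varepsilon^{1/4}$.

If $q=2$, then $|\varphi_i|\ge cd_i$ in a fixed neighborhood of $\Sigma_i$. Using the linear term of (3) there gives $\|v\|_1\le C(\delta+\varepsilon/\delta+\varepsilon^{1/2})$. In both cases $\rho(\varepsilon)\le C\varepsilon^{1/q}$. Lemma 2(i) and (ii) now give the lower bound for $f$ and the upper bounds in $\alpha$.

For the converse, take $s_0\in\Sigma_i$ of multiplicity at least $q-1$. Replace $u_i^0$ by $(a_i+b_i)/2$ on $[s_0-\delta,s_0+\delta]$. This lowers $J_2$ by $\delta(b_i-a_i)^2/4$. The change has mean zero, so $\|Sv\|\le C\delta^2$, and by (3) it raises $J_1$ by at most $C\delta^q$. Thus $f(\eta)\le C\eta^q$. Lemma 2(iii), with $\eta$ a small multiple of $\alpha^{1/(q-1)}$, and Lemma 2(ii) give the remaining bounds. □

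**Remark 14.** By Lemma 12 we can choose $r$ so that all $\varphi_i(0)\ne0$ and $\varphi_1$ has an interior zero of any prescribed odd multiplicity $k$. The measure condition then yields at best the rate $\alpha^{1/k}$. Theorem 13 shows that the true rate is $\alpha^{1/3}$ for every odd $k\ge3$. ◇

## 7. CONCLUSION

For constant bounds and under (A1) and (A2), the Pareto front has a convergent logarithmic integral. Under (A3) no stronger lower bound on the front holds for all targets. In particular, no positive power of the tolerance $\varepsilon_\kappa$ bounds the discarded arc in general. The computable quantity $E(\alpha)$ does bound it, up to the factor $\sqrt{1+\alpha^2}$, once the end point $u^0$ is known.

For heaters with touching or overlapping supports we have proved only the weaker bound of Remark 5, and we do not know whether Theorem 9 extends to them. The numerical example of Banholzer et al. (2016) has touching heaters and a reachable target, so it lies outside our hypotheses. The effect of the POD approximation on the flat end also remains to be studied.

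## REFERENCES

S. Banholzer, D. Beermann and S. Volkwein: POD-based bicriterial optimal control by the reference point method. *IFAC-PapersOnLine*, 49(8):210–215, 2016. Also Preprint SPP1962-014.

C. Christof: A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768, 2025.

N. von Daniels: Tikhonov regularization of control-constrained optimal control problems. *Computational Optimization and Applications*, 70, 2018. Theorem numbering as in arXiv:1704.05797.

E.B. Davies: Heat kernel bounds, conservation of probability and the Feller property. *Journal d'Analyse Mathématique*, 58:99–119, 1992.

M. Ehrgott: *Multicriteria Optimization.* Springer, 2005.

J.B. Garnett: *Bounded Analytic Functions.* Academic Press, 1981.

J.-P. Kahane: *Lectures on Mean Periodic Functions.* Tata Institute of Fundamental Research, 1959.

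M.G. Krein and A.A. Nudelman: *The Markov Moment Problem and Extremal Problems.* American Mathematical Society, 1977.

T. Ransford: *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

F. Tröltzsch and D. Wachsmuth: On the switching behavior of sparse optimal controls for the one-dimensional heat equation. *Mathematical Control and Related Fields*, 8, 2018. arXiv:1705.03191.

G. Wachsmuth and D. Wachsmuth: Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM: Control, Optimisation and Calculus of Variations*, 17:858–886, 2011.
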